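# Lower bounds for approximate max-integral-flow/min-multicut theorems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Obata proved that if a network has $k$ terminals and its minimum multicut is at least an $\epsilon$ fraction of its total capacity, then the minimum multicut is $O(\epsilon^{-1}\log k)$ times the maximum integral flow. Grids show that the factor $\epsilon^{-1}$ is needed, and expanders show that the factor $\log k$ is needed. This leaves open whether the two losses add or multiply. We show that they multiply, up to a factor $\log(1/\epsilon)$: for all small $\epsilon$ and all $k\ge 1/\epsilon$, the ratio can be $\Omega(\epsilon^{-1}\log k/\log(1/\epsilon))$. If $k\ge\epsilon^{-2}$ and flow paths have average length $O(\epsilon^{-1}\log k)$, as in Obata's proof, our lower bound is the optimal $\Omega(\epsilon^{-1}\log k)$. Similar bounds hold for graphs with an excluded minor and for packing odd cycles. The proof is a counting argument for disjoint one-sided curves on a random surface. We also show that, for small $\epsilon$ and large $k$, the approximation ratio of the shortest-path greedy algorithm is $\Theta(\epsilon^{-1}\sqrt{\log k})$.

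**Categories and Subject Descriptors:** G.2.2 [**Discrete Mathematics**]: Graph Theory—*Network problems*

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

With one commodity and integer capacities, a minimum cut is matched by an integral flow. With many commodities this fails for two different reasons. The first is metric. In an expander, terminals can be so far apart that even a fractional flow falls short of the minimum multicut by a factor $\Omega(\log k)$ [4, 9]. The second is topological. In a planar grid of maximum degree three, every two flow paths can be forced to meet, so that only one unit can be routed integrally [5].

Obata [10] bounded the combined loss when the minimum multicut $M$ is at least an $\epsilon$ fraction of the total capacity $C$. Writing $F$ for the maximum integral flow, the bound is
$$M/F=O(\epsilon^{-1}\log k).$$
Section 5 of [10] observes that expanders attain this for constant $\epsilon$ and that grids give $\Omega(1/\epsilon)$, and it leaves the general dependence on $\epsilon$ open. We know of no earlier lower bound beyond the resulting $\Omega(\epsilon^{-1}+\log k)$. One might expect this sum to be the truth, since the grid example depends on planarity, while an expander gives paths many ways to avoid each other.

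We show that both obstructions can be present in one graph at almost full strength. Call an instance an *$(\epsilon,k)$-instance* if it has at most $k$ terminals and $M\ge\epsilon C>0$.

**THEOREM 1.** *Let $0<\epsilon\le 1/2600$.*

*(i) For every integer $k\ge1/\epsilon$ there is an $(\epsilon,k)$-instance with*
$$\frac MF=\Omega\left(\frac{\log k}{\epsilon\log(1/\epsilon)}\right).$$

*(ii) If $k\ge\epsilon^{-2}$, the same instance has the following property for every $\lambda\ge2$. Any integral flow whose paths have average length at most $\lambda\epsilon^{-1}\log k$ has weight $O(\epsilon M\log\lambda/\log k)$.*

*(iii) For every integer $r\ge20$ there is an instance with $M\ge\epsilon C$, on a graph with no $K_{r,r}$ minor, such that*
$$\frac MF=\Omega\left(\frac1\epsilon\left(1+\frac{\log r}{\log(1/\epsilon)}\right)\right).$$

*In each case the capacities are $1$, the maximum degree is at most $3$, and the demand graph is a matching.*

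Part (i) is within a factor $O(\log(1/\epsilon))$ of the upper bound, however large $k$ is. For example, at $\epsilon=1/\log k$ the upper bound is $O(\log^2k)$, and the lower bound rises from $\Omega(\log k)$ to $\Omega(\log^2k/\log\log k)$. Since the demands form a matching, the same conclusion applies to the version of the upper bound stated in terms of their vertex cover number.

The argument of [10] routes $\Omega(\epsilon M/\log k)$ units on paths of length $O(\epsilon^{-1}\log k)$. Part (ii) shows that this is optimal for such paths, and that gaining a factor $s$ requires paths longer by a factor $2^{\Omega(s)}$.

Part (iii) concerns the constant in the $O(1/\epsilon)$ bound of [10] for excluded minors. Substituting the $O(\log r)$-padded decompositions of Conroy and Filtser [1] into that proof gives $O(\epsilon^{-1}\log r)$. So (iii) is also tight up to $O(\log(1/\epsilon))$.

Our graph is a long planar wall of height $\ell\approx1/\epsilon$ with $g$ twisted bands of width $\ell$ attached at random. For $g=1$ it is an Escher wall, the example of Lovász and Schrijver studied by Reed [11]. Its odd cycles are one-sided curves on a surface. There are only $\ell^{O(g)}$ essentially different ways in which disjoint curves can cross the planar part, while closing them up into $t$ separate odd cycles costs a factor of about $t!$ in probability. Hence $t=O(g\log\ell/\log g)$. The difficulty is that up to $\ell$ curves share each band, so their closing events are far from independent. We avoid this dependence by giving a short description of the whole surface in terms of the curves. Section 2 carries this out, and Section 3 converts odd cycles into flows.

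The closest earlier argument is that of Guth, Parlier and Young [6]. They showed, by counting the surfaces that can be assembled from short curves, that pants decompositions of a random surface of genus $g$ have total length at least $g^{7/6-o(1)}$. We follow the same philosophy, but must handle systems of only about $g/\log g$ curves, whose complement retains nearly all of the genus. We also use three standard devices: normal forms for curves, the description of a map by involutions on flags [12], and spanning trees of the dual graph [2]. The passage from odd cycles to flows is Lemma 12 of [10].

Section 4 turns to the greedy algorithm, which was studied for disjoint paths by Kleinberg [7] and by Kolliopoulos and Stein [8]. We show that the approximation guarantee in [10] can be improved by a factor $\sqrt{\log k}$ and no further. That section also treats the integrality gap and odd cycle packing.

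### 1.1 Definitions and notation

An *instance* consists of an undirected graph $G$ with positive integer capacities and a demand graph $K$, whose vertices are the *terminals*. A *$K$-path* is a path in $G$ joining the ends of an edge of $K$. A *multicut* is a set of edges meeting every $K$-path. A *flow* assigns nonnegative weights to $K$-paths subject to the capacities, and its weight is their sum. We use $C$, $M$ and $F$ as above, and $F_{\rm fr}$ for the maximum weight of a fractional flow.

For a graph $\Gamma$, let $\tau(\Gamma)$ be the least number of edges whose deletion makes it bipartite. A graph is *subcubic* if its degrees are at most $3$. In such a graph, edge-disjoint cycles are vertex-disjoint.

We identify a perfect matching with the corresponding involution. The union of two perfect matchings is a disjoint union of alternating cycles, where a common pair counts as a cycle of length two. A set of size $2g$ has $(2g-1)!!$ perfect matchings, with $(-1)!!=1$.

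We write $[n]=\{1,\dots,n\}$, take logarithms to base $2$, and use the bound $\sum_{i\le d}\binom ni\le(en/d)^d$ for $0<d\le n$. All implied constants are absolute.

## 2. A WALL WITH RANDOM TWISTED BANDS

This section proves the following statement about odd cycles.

**THEOREM 2.** *For all integers $g\ge20$ and $\ell\ge2$ there is a simple subcubic graph $\Gamma$ with the following properties.*

*(i) It has between $4g\ell^2$ and $13g\ell^2$ edges, and Euler genus at most $g$.*

*(ii) $g\ell/100\le\tau(\Gamma)\le g\ell$.*

*(iii) If $\Gamma$ contains $t$ edge-disjoint odd cycles of total length $\Lambda$, then $t\le g$ and*
$$t\le\frac{160\,g}{\log g}\,\log\left(8+\frac{2\Lambda}{g\ell}\right). \tag{1}$$

Since $\Lambda\le13g\ell^2$, the two bounds in (iii) together give
$$t=O\left(\frac{g\log\ell}{\log(g\ell)}\right). \tag{2}$$

### 2.1 The construction

The *wall* $W$ has vertices $u_{i,j}$ and $v_{i,j}$ for $i\in[\ell]$ and $j\in[4g\ell]$. Its edges are
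$$u_{i,j}v_{i,j},\qquad v_{i,j}u_{i,j+1},\qquad v_{i,j}u_{i+1,j},$$
whenever the indices are in range. Thus $W$ is a rectangular grid with each vertex split in two. *Row $i$* is the path $u_{i,1}v_{i,1}u_{i,2}\cdots$, and *column $j$* is the path $u_{1,j}v_{1,j}u_{2,j}\cdots$.

The wall is subcubic and bipartite, with all the $u_{i,j}$ in one class. The vertices $u_{1,j}$ have degree at most $2$, and $W$ can be drawn in a disc with these vertices on the boundary in their natural order.

For $p\in[2g]$, *port $p$* consists of the vertices
$$z_{p,i}=u_{1,\,2(p-1)\ell+i},\qquad i\in[\ell].$$
Different ports are at distance at least $\ell$ in $W$.

Given a perfect matching $\pi$ of $[2g]$, form $\Gamma_\pi$ by adding to $W$ the *links* $z_{p,i}z_{q,i}$ for all $\{p,q\}\in\pi$ and $i\in[\ell]$. This graph is simple and subcubic, and has between $4g\ell^2$ and $13g\ell^2$ edges. A cycle is odd exactly when it uses an odd number of links. In particular $\tau(\Gamma_\pi)\le g\ell$.

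**LEMMA 3.** *For every $\pi$, the graph $\Gamma_\pi$ has Euler genus at most $g$ and contains at most $g$ disjoint odd cycles.*

PROOF. The links between two matched ports preserve their order along the boundary of the disc, so they can be drawn on one twisted band. Attach these $g$ bands and cap each boundary circle with a disc. The resulting closed surface has Euler characteristic at least $2-g$, so its Euler genus is at most $g$. An odd cycle passes through twisted bands an odd number of times and is therefore one-sided. Disjoint one-sided curves are orthonormal for the mod $2$ intersection form. They are thus independent in the first homology group mod $2$, which has dimension at most $g$. □

From now on $\pi$ is uniformly random.

**LEMMA 4.** *With probability greater than $1/2$, $\tau(\Gamma_\pi)\ge g\ell/100$.*

PROOF. Define the *cost* of a coloring $\chi:[2g]\to\{0,1\}$ as the number of $p<2g$ with $\chi(p)\ne\chi(p+1)$, plus the number of monochromatic pairs of $\pi$. We first show that, with probability greater than $1/2$, every coloring has cost more than $g/50$.

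Let $B=\sum_{i\le g/25}\binom{2g}i\le(50e)^{g/25}\le2^{0.29g}$. At most $2B$ colorings change color at most $g/50$ times. For a fixed coloring, the number of matchings with exactly $j$ monochromatic pairs is at most
$$\binom{2g}{2j}(2j-1)!!\,(g-j)!\le\binom{2g}{2j}2^j g!.$$
Also $(2g-1)!!=g!\binom{2g}g2^{-g}\ge g!\,2^g/(2g+1)$. So some coloring has cost at most $g/50$ with probability at most
$$2B^2\,2^{g/50}(2g+1)2^{-g}\le2(2g+1)2^{-0.4g}<1/2.$$

Suppose no such coloring exists. Let $Z$ be a set of edges such that $\Gamma_\pi-Z$ is bipartite, and fix a proper $2$-coloring of $\Gamma_\pi-Z$. For $i\in[\ell]$, put $y_p=u_{i,\,2(p-1)\ell+i}$ and let $\chi_i(p)$ be the color of $y_p$. Consider the following paths:

- for each $p<2g$, the even path from $y_p$ to $y_{p+1}$ in row $i$;
- for each $\{p,q\}\in\pi$, the odd path that follows a column from $y_p$ to $z_{p,i}$, crosses the link, and follows a column from $z_{q,i}$ to $y_q$.

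For fixed $i$ these paths are edge-disjoint, and each one that contributes to the cost of $\chi_i$ contains an edge of $Z$. An edge is used for at most two values of $i$, one through its row and one through its column. Hence $2|Z|\ge\ell g/50$. □

### 2.2 Diagrams

We now reduce a family of disjoint cycles to its pattern of connections between ports.

A *diagram for $\pi$* consists of nonnegative integers $x_1,\dots,x_{2g}$ with $x_p=x_q$ for all $\{p,q\}\in\pi$, together with a non-crossing perfect matching $\sigma$ of $[T]$. Here $T=\sum_px_p$ is the *size* of the diagram. We picture the points of $[T]$ in order on a circle, with the pairs of $\sigma$ as disjoint chords.

Divide $[T]$ into consecutive *blocks* $I_1,\dots,I_{2g}$ with $|I_p|=x_p$. Let $\bar\pi$ match the $i$th point of $I_p$ with the $i$th point of $I_q$ whenever $\{p,q\}\in\pi$. The cycles of $\sigma\cup\bar\pi$ are the *curves* of the diagram. A curve is *odd* if it has an odd number of $\bar\pi$-pairs, or equivalently an odd number of chords. The diagram is *reduced* if no chord has both ends in one block.

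**LEMMA 5.** *If $\Gamma_\pi$ has $t\ge1$ disjoint odd cycles of total length $\Lambda$, then $\pi$ has a reduced diagram of size at most $2\Lambda/\ell$ with exactly $t$ curves, all odd.*

PROOF. Take as points the ends of the links used by the cycles. Deleting these links from the cycles leaves vertex-disjoint paths in $W$, which define a non-crossing matching $\sigma$. This is a diagram with $t$ curves, all odd. Call a chord *long* if it joins different blocks. A long chord comes from a path of length at least $\ell$, so there are at most $\Lambda/\ell$ of them.

Suppose some chord lies within a block. An innermost such chord joins consecutive points $j,j+1$. Their images under $\bar\pi$ are consecutive points $j',j'+1$ of another block. These images are not joined by a chord, since the four points would then form an even curve. Delete all four points, and join $\sigma(j')$ to $\sigma(j'+1)$ by a new chord.

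No other chord separates $\sigma(j')$ from $j'$, or $j'$ from $j'+1$, or $j'+1$ from $\sigma(j'+1)$. So the new matching is non-crossing. We deleted corresponding positions in two matched blocks, so the result is again a diagram for $\pi$. One curve has lost two $\bar\pi$-pairs, and the others are unchanged. If the new chord is long, then so was one of the old chords at $j'$ and $j'+1$. Hence the number of long chords has not increased.

Repeat until the diagram is reduced. All $T/2$ chords are then long. □

### 2.3 An encoding lemma

Let $\alpha,\beta,\rho$ be perfect matchings of a set $X$. The cycles of $\alpha\cup\rho$ are called *$\alpha$-faces*, and those of $\beta\cup\rho$ are called *$\beta$-faces*. The *face graph* is the bipartite multigraph whose vertices are the faces. It has one edge for each pair of $\rho$, joining the $\alpha$-face and the $\beta$-face that contain the pair. Its *defect* is the sum of the degrees of its vertices of degree other than $2$. If it is connected, its *cycle rank* is the number of edges outside a spanning tree.

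Say that $\alpha,\beta$ are *in standard form with $t$ intervals* if $X=[2T]$ is divided into $t$ intervals of even length and each interval, read in increasing order, is a cycle of $\alpha\cup\beta$ beginning with an $\alpha$-pair. The intervals then determine $\alpha$ and $\beta$.

In a word $w\in\{a,b,*\}^{2T}$, call position $x$ a *break* unless $x>1$ and $\{w_{x-1},w_x\}=\{a,b\}$. A word of known length is determined by its breaks and the letters at them.

**LEMMA 6.** *Fix $\alpha,\beta$ in standard form with $t$ intervals. To each $\rho$ with connected face graph one can assign a word $w\in\{a,b,*\}^{2T}$ and a perfect matching of its starred positions, so that these data determine $\rho$. If the face graph has cycle rank $h$ and defect $d$, then $w$ has $2h$ stars and at most $t+d+4h+2$ breaks.*

PROOF. Choose a rooted spanning tree of the face graph. Label both elements of a pair of $\rho$ by $*$ if the pair is not a tree edge. Otherwise label them $a$ or $b$ according as the child end of that edge is an $\alpha$-face or a $\beta$-face. Record also the $h$ starred pairs.

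Suppose $\rho$ and $\rho'$ receive the same data. Their starred pairs agree. We show by induction from the leaves that each tree edge $\{x,y\}$ of $\rho$ belongs to $\rho'$. Let $f$ be its child end, say an $\alpha$-face. Every other $\rho$-pair of $f$ is starred or leads to a child of $f$, and so already belongs to $\rho'$. Following $f$ from $x$ to $y$ without using the pair $\{x,y\}$ shows that $x$ and $y$ lie in the same $\alpha$-face $f'$ of $\rho'$. Since $w_x=w_y=a$, the $\rho'$-pair containing $x$ and the $\rho'$-pair containing $y$ are both tree edges with child end $f'$. There is only one such edge, so $\{x,y\}\in\rho'$. Thus $\rho=\rho'$.

To count breaks, call a face *good* if it has degree $2$, is not the root, and has both of its edges in the tree. The other faces have total degree at most $d+2+4h$.

If $x$ does not begin an interval, then $\{x-1,x\}$ is a pair of $\alpha$ or $\beta$ and lies in a face of the corresponding type. Suppose that face is good. It is then a $4$-cycle, and $x-1$ and $x$ lie in its two different $\rho$-pairs. One of these leads to its parent and the other to a child, so $\{w_{x-1},w_x\}=\{a,b\}$ and $x$ is not a break. A face of degree $j$ contains exactly $j$ pairs of its own type. Hence there are at most $t+d+4h+2$ breaks. □

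### 2.4 Counting odd curves

**LEMMA 7.** *Let $\mu\ge8$ and $1\le t\le g$ be integers. The probability that $\pi$ has a reduced diagram of size at most $\mu g$ with exactly $t$ curves, all odd, is at most $\mu^{38g}/t!$.*

PROOF. We count triples consisting of a matching $\pi$, such a diagram, and an ordering of its curves. Each matching in question occurs in at least $t!$ triples. It therefore suffices to show that there are at most $\mu^{38g}(2g-1)!!$ triples.

Fix a triple. Let $T$ be its size and $2g'\ge2$ its number of nonempty blocks. On the set of *flags* $X=[T]\times\{-,+\}$ define
$$\alpha(j,s)=(\sigma(j),-s),\qquad\beta(j,s)=(\bar\pi(j),s),$$
and let $\rho$ pair $(j,+)$ with $(j+1,-)$, with indices modulo $T$. The pairs of $\rho$ correspond to the $T$ arcs of the circle between consecutive points. Exactly $2g'$ of these arcs join different blocks. We call them *gaps*.

*Connectivity.* The sign of a flag changes at each $\alpha$-step and at no $\beta$-step. Since every curve is odd, going once around it leads from $(j,-)$ to $(j,+)$. Thus each curve gives a single cycle of $\alpha\cup\beta$, on which $(j,-)$ and $(j,+)$ are antipodal. As $\rho$ joins $(j,+)$ to $(j+1,-)$, the union $\alpha\cup\beta\cup\rho$ is connected. Two $\rho$-pairs joined by a pair of $\alpha$ or $\beta$ share a face, so the face graph is connected too.

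*The $\alpha$-faces.* These are the boundaries of the $T/2+1$ regions into which the chords divide the disc. The regions form a tree under adjacency across chords, and the degree of a region in this tree equals the degree of its face. A leaf is bounded by one chord and one arc. That arc is a gap, because the diagram is reduced. So the number $L$ of leaves is at most $2g'$. In a tree with $L$ leaves, the degrees that are at least $3$ sum to at most $3(L-2)$. The $\alpha$-faces therefore contribute at most $4L\le8g'$ to the defect.

*The $\beta$-faces.* An arc within a block and the corresponding arc of the matched block form a face of degree $2$. There are $T/2-g'$ such faces. The gaps form some number $f\ge1$ of further faces, of total degree $2g'$.

It follows that the face graph has defect at most $10g'$ and cycle rank
$$h=T-\left(\frac T2+1\right)-\left(\frac T2-g'+f\right)+1=g'-f\le g'-1. \tag{3}$$

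*The code.* List the flags along the cycles of $\alpha\cup\beta$, taking the curves in their given order. Start each cycle at $(j,-)$, where $j$ is the least point of the curve, and begin with an $\alpha$-step. This identifies $X$ with $[2T]$ and puts $\alpha,\beta$ in standard form. The word of Lemma 6 has at most $t+10g'+4(g'-1)+2\le15g$ breaks. Record the following items.

1. The right ends of the $t$ intervals. They form a subset of $[2\mu g]$ of size at most $g$, so there are at most $(2e\mu)^g$ possibilities.
2. The breaks of the word and the letters at them. There are at most $(2e\mu/15)^{15g}3^{15g}$ possibilities.
3. The numbers $x_1,\dots,x_{2g}$. There are at most $\binom{\mu g+2g}{2g}\le(e(\mu+2)/2)^{2g}$ possibilities.
4. The position of the flag $(1,-)$ in the list. There are at most $2\mu g$ possibilities.
5. The matching of the starred positions, and the restriction of $\pi$ to the indices $p$ with $x_p=0$.

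Items 1–4 together have at most $(6\mu)^{19g}\le\mu^{38g}$ possibilities, and they determine $h$ and $g'$. Given them, by (3), the number of possibilities for item 5 is at most
$$(2h-1)!!\,\bigl(2(g-g')-1\bigr)!!\le(2g-1)!!.$$

*Decoding.* Item 1 determines $\alpha$ and $\beta$ on $[2T]$. Items 2 and 5 then determine $\rho$, by Lemma 6. Start from the position in item 4, and alternately pass to the antipodal position of the current cycle and apply $\rho$. This visits
$$(1,-),(1,+),(2,-),(2,+),\dots$$
in order, and so identifies the flag at every position. We thereby recover $\sigma$, $\bar\pi$ and the ordering of the curves. Item 3 gives the blocks, so $\bar\pi$ determines $\pi$ on the indices of the nonempty blocks. Item 5 supplies the rest of $\pi$. The code thus determines the triple. □

PROOF OF THEOREM 2. Apply Lemma 7 to all $\mu\ge8$ and $t\le g$ with $t!>\mu^{40g}$. The probability that any of these events occurs is at most $g\sum_{\mu\ge8}\mu^{-2g}<1/2$. By Lemma 4, we can fix $\pi$ for which none occurs and $\tau(\Gamma_\pi)\ge g\ell/100$. Put $\Gamma=\Gamma_\pi$. In view of Lemma 3, only (1) remains to be proved.

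Given $t\ge1$ disjoint odd cycles of total length $\Lambda$, let $\mu=\max\{8,\lceil2\Lambda/(g\ell)\rceil\}$. Lemma 5 and the choice of $\pi$ give
$$t!\le\mu^{40g}\le\left(8+\frac{2\Lambda}{g\ell}\right)^{40g}.$$
If $t\le\sqrt g$, then (1) is immediate. Otherwise $\log t!\ge\frac t2\log t\ge\frac t4\log g$, and (1) follows. □

## 3. INTEGRAL FLOW / MULTICUT LOWER BOUNDS

We turn $\Gamma$ into a flow instance by the maximum cut construction of [10, Lemma 12]. We include the short argument.

### 3.1 Proof of Theorem 1

Let $\Gamma$ be given by Theorem 2, and take a maximum cut of $\Gamma$. Let $G$ consist of the edges crossing the cut, with unit capacities, and let $K$ consist of the other $\tau(\Gamma)$ edges. By maximality, at most half of the edges at any vertex belong to $K$. Hence $K$ is a matching, there are at most $2g\ell$ terminals, and every terminal has degree at most $2$ in $G$.

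Every vertex set $S$ is left by at least as many edges of $G$ as of $K$, since otherwise switching the sides of the vertices in $S$ would enlarge the cut. Let $Z$ be a multicut, and sum this inequality over the components of $G-Z$. Each edge of $K$ is counted twice, and the only edges of $G$ counted are in $Z$. So $|Z|\ge\tau(\Gamma)$, and
$$M\ge\frac{g\ell}{100}\ge\frac C{1300\,\ell}. \tag{4}$$

An integral flow of weight $f$ consists of $f$ edge-disjoint paths, at most two for each demand. Keep one path for each demand that is served, and close it with the demand edge. The path has even length, because its ends lie on the same side of the cut. We obtain $t\ge f/2$ edge-disjoint odd cycles of $\Gamma$. By (2) and (4),
$$F=O\left(\frac{g\log\ell}{\log(g\ell)}\right),\qquad\frac MF=\Omega\left(\frac{\ell\log(g\ell)}{\log\ell}\right). \tag{5}$$

Now set $\ell=\lfloor1/(1300\epsilon)\rfloor\ge2$, so that $M\ge\epsilon C$.

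For part (i), take $g=\lfloor k/(2\ell)\rfloor\ge650$. There are at most $k$ terminals and $g\ell=\Theta(k)$, so (5) is the required bound.

For part (ii), the assumption $k\ge\epsilon^{-2}$ gives $\sqrt k\le g\le k$. Suppose the flow paths have average length at most $\lambda\epsilon^{-1}\log k$. The $t$ cycles then have total length
$$\Lambda\le2f\lambda\epsilon^{-1}\log k\le c\,t\lambda\ell\log g$$
for an absolute constant $c\ge1$. With $u=t\log g/g$, inequality (1) gives
$$u\le160\log(8+2c\lambda u)\le160\log(2c\lambda)+160\log(4+u).$$
Hence $u=O(\log\lambda)$ and $f=O(g\log\lambda/\log k)$. By (4), $g=O(\epsilon M)$, which proves (ii).

For part (iii), take $g=r$. Euler's formula shows that $K_{r,r}$ has Euler genus at least $(r-2)^2/2>g$, so it is not a minor of $G$. The claim again follows from (5). □

## 4. SOME APPLICATIONS

### 4.1 The greedy algorithm and the integrality gap

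The *greedy algorithm* repeatedly sends one unit along a shortest $K$-path with spare capacity, until none remains. Let $F_{\rm gr}$ be the weight it obtains. Section 3 of [10] proves that, on $(\epsilon,k)$-instances,
$$F_{\rm gr}=\Omega(\epsilon^2C/\log k). \tag{6}$$
Corollary 9 of [10] states an approximation ratio of $O(\epsilon^{-1}\log k)$. The true ratio is smaller.

**THEOREM 8.** *Let $\epsilon$ be sufficiently small and $k$ sufficiently large.*

*(i) Every $(\epsilon,k)$-instance has $F_{\rm fr}/F_{\rm gr}=O(\epsilon^{-1}\sqrt{\log k})$.*

*(ii) Some $(\epsilon,k)$-instance has $F/F_{\rm gr}=\Omega(\epsilon^{-1}\sqrt{\log k})$ and $M/F_{\rm gr}=\Omega(\epsilon^{-1}\log k)$, however ties are broken.*

*(iii) If $k\ge1/\epsilon$, some $(\epsilon,k)$-instance has $F_{\rm fr}/F=\Omega\bigl(\epsilon^{-1}\sqrt{\log k/\log(1/\epsilon)}\bigr)$.*

PROOF. (i) We combine (6) with the usual division into short and long paths [7, 8]. Fix $L>0$, and consider the first moment at which no $K$-path of length at most $L$ is available. The saturated edges have total capacity at most $LF_{\rm gr}$ and meet every such path. In any flow, longer paths carry at most $C/L$ units. Thus $F_{\rm fr}\le LF_{\rm gr}+C/L$. Taking $L=\sqrt{C/F_{\rm gr}}$ gives $F_{\rm fr}/F_{\rm gr}\le2\sqrt{C/F_{\rm gr}}$, and (6) applies.

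(ii) All capacities will be $1$. A *gate of width $w$* between two vertices consists of $w$ internally disjoint paths of length $6w+1$, called *lanes*, and $w-1$ further edges that string the middle edges of the lanes into one path, called the *bar*. A gate has at most $8w^2$ edges. Each of the $2w$ vertices of the bar is joined to an end of the gate by a half-lane of length $3w$.

By a theorem of Erdős and Sachs [3], for every $D\ge1$ there is a connected $4$-regular graph $H$ of girth at least $2D+2$ with $N\le2^{O(D)}$ vertices. Call its vertices *hubs*, and replace each of its edges by a gate of width $\ell$. Cut an Euler tour of $H$ into $q=\lceil2N/D\rceil\le3N/D$ trails of at most $D$ edges. By the girth condition, each trail is a shortest path in $H$. For each trail, join the bars of its gates end to end by new edges, and add a pendant edge at each end. Call the resulting path a *blocker*. Its length is at most $2\ell D+1$.

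The demands are the two ends of each blocker, and all pairs of hubs at distance more than $D$ in $H$.

The lanes form $\ell$ edge-disjoint subdivisions of $H$. In each of them, the lanes untouched by a multicut form a subgraph of $H$ whose components lie in balls of radius $D$. These balls induce trees, so at least $N$ of the $2N$ lanes are cut. Hence $M\ge N\ell$.

Consider a path between two hubs. Each time it enters the interior of a gate, it traverses a half-lane or the whole bar, and so visits at least $2\ell$ vertices there. The gates it visits correspond to a connected subgraph of $H$ containing both hubs. So hubs at distance $d$ in $H$ are at distance at least $2\ell d$. In particular, every path serving a hub demand is longer than every blocker.

Next consider a detour that leaves a blocker in its $i$th gate and first returns to it in its $j$th gate, where we may assume $j\ge i$. The detour begins and ends with half-lanes. Between them it joins hubs at distance at least $j-i-1$ in $H$. Its length is therefore at least $2\ell(j-i+2)$, which exceeds the length of the segment it bypasses. So each blocker is the unique shortest path between its ends.

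Routing a blocker isolates its ends. The greedy algorithm therefore routes exactly the $q$ blockers, after which every lane is cut and no $K$-path remains.

Finally, add $q$ separate components. Each is a single gate of width $w=\lceil\ell\sqrt D\rceil$ whose bar is extended to a blocker by two pendant edges. Its two demands are the ends of the gate and the ends of the blocker. The greedy algorithm routes only the blocker, while the lanes could carry $w$ units.

The whole instance has $C=O(N\ell^2)$, at most $N+4q\le13N$ terminals, and
$$M\ge N\ell,\qquad F\ge q\ell\sqrt D,\qquad F_{\rm gr}=2q.$$
Choose $\ell=\Theta(1/\epsilon)$ and $D=\Theta(\log k)$ with sufficiently small constants.

(iii) For every $w$, the grid example of [5] has $O(w)$ terminals, total capacity $O(w^2)$, maximum integral flow $1$, and fractional flow at least $w/2$. Put $s=\log(g\ell)/\log\ell$, so that $1\le s\le g$. To the instance of Section 3 add $\lceil g/s\rceil$ disjoint grids with $w=\lceil\ell\sqrt s\rceil$. By (4) and (5), the union has $O(g\ell)$ terminals and
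$$C=O(g\ell^2),\qquad M=\Omega(g\ell),\qquad F=O(g/s),\qquad F_{\rm fr}=\Omega(g\ell/\sqrt s).$$
Choose $\ell=\Theta(1/\epsilon)$ and $g=\Theta(k/\ell)$ with suitable constants. □

### 4.2 Packing odd cycles

A graph with $m$ edges is *$\epsilon$-far from bipartite* if $\tau\ge\epsilon m$. Lemma 14 of [10] finds $\Omega(\epsilon^2m/\log m)$ edge-disjoint odd cycles in every such graph of bounded degree. This count is also optimal up to $O(\log(1/\epsilon))$.

**COROLLARY 9.** *For $0<\epsilon\le1/2600$ and $m\ge\epsilon^{-2}$, there is a subcubic graph with $\Theta(m)$ edges that is $\epsilon$-far from bipartite and has only*
$$O\left(\frac{\epsilon^2m\log(1/\epsilon)}{\log m}\right)$$
*edge-disjoint odd cycles.*

PROOF. Apply Theorem 2 with $\ell=\lfloor1/(1300\epsilon)\rfloor$ and $g=\lfloor m/\ell^2\rfloor$. Then $g=\Theta(\epsilon^2m)$ and $\log(g\ell)=\Theta(\log m)$, so (2) gives the bound. □

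## 5. OTHER COMMENTS

The factor $\log(1/\epsilon)$ cannot be removed from Theorem 1(i) throughout the stated range. By the single-commodity max-flow/min-cut theorem, each terminal can be separated from its neighbors in $K$ at cost at most $F$. Hence $M/F\le k$ always, and at $k=\lceil1/\epsilon\rceil$ this matches our lower bound. So among lower bounds of the form $\varphi(\epsilon)\log k$ that hold for all $k\ge1/\epsilon$, ours is the best possible up to a constant. Likewise, the bound in Corollary 9 is $O(1)$ at $m=\epsilon^{-2}$.

For larger $k$ and unrestricted path lengths, a gap of $O(\log(1/\epsilon))$ remains between Theorem 1(i) and the upper bound of [10], and we have not closed it. In our proof the factor comes from recording how many strands pass through each band, and it matters only when the curves are long. Theorem 1(ii) shows that any asymptotic improvement of the upper bound for $k\ge\epsilon^{-2}$ must use paths of average length $\omega(\epsilon^{-1}\log k)$. Theorem 8(ii) shows that it cannot come from a better analysis of the greedy algorithm. Our examples are sparse, and we make no claim about the bound of [10] for dense graphs.
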